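# Angle-wise stability of stochastic gradient descent at convergence: a sharp $n^{-1/4}$ law

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far one training example can turn a linear classifier that is trained to convergence by stochastic gradient descent. For every distribution, dimension and sample size $n$, the expected angle is $O(n^{-1/4}\sqrt{\ln n\,\ln(2/\gamma)})$, where $\gamma$ is the margin. Earlier bounds are polynomial in $1/\gamma$, whereas ours tends to zero even for margins as small as $\exp(-n^{0.49})$. For small margins we prove a lower bound that matches it in both $n$ and $\gamma$, up to powers of $\ln n$. The same rate governs on-average stability with respect to the normalized loss. The proof applies the upper bound theorem for convex polytopes to a random projection of the data. The rate extends to maximum-margin deep linear networks, but fails for minimum-norm interpolation and for diagonal networks.

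*Keywords:* Stability, Stochastic gradient descent, Maximum margin, Double descent

## 1. Introduction

A linear classifier depends on its weights only through their direction. Lemire Paquin et al. (2023) therefore proposed to measure the stability of stochastic gradient descent (SGD) by angles, and pointed out that growing weights can then be an advantage. However, their bound for linear classifiers requires the initial norm to exceed the total distance that SGD can travel. It cannot reach the regime where the weights grow without limit, namely training to convergence on separable data.

This leads to our question: by what angle does one example turn the fully trained classifier? A standard duality argument bounds the expected angle by $\pi/(\gamma n)$, which is vacuous once the margin $\gamma$ is below $1/n$. One might expect that nothing can be said at such margins. Indeed, at its double descent peak, the minimum-norm interpolator has a polynomially small margin and turns by a constant angle when one example is added. We show that the logistic loss admits no such peak, whatever the distribution.

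We make three contributions:

1) A distribution-free and dimension-free bound on the angle, valid at every sample size, with logarithmic dependence on the margin.
2) A lower bound showing that the exponent $1/4$ and the factor $\sqrt{\ln(1/\gamma)}$ are optimal, also for the normalized loss.
3) An extension to deep linear networks, and a proof that the rate fails for another family of homogeneous networks.

## 2. Related work

The stability analysis of SGD goes back to Hardt et al. (2016). Lemire Paquin et al. (2023) adapt it to normalized losses, and Ma et al. (2026) allow larger learning rates for homogeneous networks. These bounds deteriorate with the number of iterations.

On separable data, gradient methods converge in direction to the maximum-margin classifier (Soudry et al., 2018; Nacson et al., 2019). The work closest to our question is Fu et al. (2023), who use this fact to bound the leave-one-out change of the normalized weights. Schliserman and Koren (2022) derive risk bounds for separable data from Euclidean leave-one-out stability. Raginsky and Recht (2026) give deterministic perturbation inequalities for the maximum-margin classifier, and Hanneke and Kontorovich (2026) prove a sharp margin bound for its risk. In the worst case, all these guarantees are polynomial in $1/\gamma$. For least squares, Rangamani et al. (2020) bound stability by a condition number, which undergoes double descent. We know of no earlier distribution-free bound on the angle, at a prescribed sample size, that is logarithmic in $1/\gamma$.

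Our proofs borrow three techniques. Comparing sample sizes through the support vectors comes from scenario optimization, and Lemma A.2(ii) is a variant of estimates of Campi and Garatti (2023). Turning face counts of polytopes into probability bounds is in the spirit of Clarkson and Shor (1989) and Wagner and Welzl (2001). Writing a sorting network as linear inequalities is due to Goemans (2015).

## 3. Preliminaries

We identify an example $(x,y)\in\mathbb R^d\times\{-1,1\}$ with $z=yx$ and assume $\|z\|\le1$. The logistic loss and its normalized versions are
$$l(w,z)=\ln(1+e^{-\langle w,z\rangle}),\qquad l^\alpha(w,z)=l(\alpha\hat w,z),\qquad \hat w=w/\|w\|.$$
Let $S=(z_1,\dots,z_n)\sim\mathcal D^n$ and let $z\sim\mathcal D$ be independent of $S$. We write $S+z$ for $S$ with $z$ appended, and $S^{(i)}$ for $S$ with $z_i$ replaced by $z$. Following Lemire Paquin et al. (2023), the on-average stability of an algorithm $A$ is
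$$\epsilon^\alpha_{av}=\max_i\,\mathbb E\,\big|l^\alpha(A(S),z)-l^\alpha(A(S^{(i)}),z)\big|.$$

For a separable sample, put
$$w(S)=\arg\min\{\|w\|:\langle w,z_i\rangle\ge1\text{ for all }i\},\qquad\gamma(S)=1/\|w(S)\|.$$
Otherwise put $\gamma(S)=0$. We call $\mathcal D$ *$\gamma$-separable* if some unit vector $u$ satisfies $\langle u,z\rangle\ge\gamma$ almost surely.

**Definition 3.1.** The angle-wise stability at convergence is $\theta_n(\mathcal D)=\mathbb E\,\angle(w(S),w(S^{(i)}))$.

The name is justified by the following essentially known fact. We include a proof in order to cover all batch sizes and schedules.

**Lemma 3.2.** *Run SGD on a separable sample $S$ from any initial point, with batches of any size drawn uniformly with replacement, and with bounded learning rates $\lambda_t\ge0$ such that $\sum_t\lambda_t=\infty$. Then $\hat w_t\to\hat w(S)$ almost surely.*

For a $\gamma$-separable distribution, bounded convergence now shows that SGD with $T$ iterations satisfies
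$$\lim_{T\to\infty}\epsilon^\alpha_{av}=\mathbb E\,\big|l^\alpha(w(S),z)-l^\alpha(w(S^{(i)}),z)\big|\le\alpha\,\theta_n(\mathcal D).\tag{1}$$
The letters $C,c$ denote positive absolute constants. All proofs are in the appendices.

## 4. Convex case: linear classifiers

Our main result involves only the margin of the sample. The distribution need not be separable, so the interpolation of noisy labels is covered.

**Theorem 4.1.** *For every distribution $\mathcal D$ on the unit ball of $\mathbb R^d$, every $n\ge2$ and every $\gamma\in(0,1]$,*
$$\mathbb E\Big[\angle\big(w(S),w(S+z)\big)\,\mathbf 1\{\gamma(S+z)\ge\gamma\}\Big]\le C\,\frac{\sqrt{\ln n\,\ln(2/\gamma)}}{n^{1/4}}.\tag{2}$$
*If $\mathcal D$ is $\gamma$-separable, then $\theta_n(\mathcal D)$ is at most twice the right-hand side.*

The theorem also holds in separable Hilbert spaces, hence for bounded kernels.

The proof is organized around the number $m$ of examples that are *not* support vectors. A turn by an angle $\theta$ increases $\ln\|w\|^2$ by at least $\theta^2$, and the total increase available is $2\ln(1/\gamma)$. When $m$ is large, we show that a turn at size $n$ forces comparable increases at about $\sqrt m$ later sample sizes. When $m$ is small, we show that only a fraction of about $n^{-1/4}+\sqrt{m/n}$ of new examples can cause a turn larger than $n^{-1/4}$, since otherwise a random projection of the data would yield a polytope with too many faces. Combining the two estimates cancels $m$.

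The resulting rate is optimal up to logarithms.

**Theorem 4.2.** *For all large $n$ and all $0<\gamma\le n^{-20}$, there is a finitely supported $\gamma$-separable distribution for which*
$$\theta_n(\mathcal D)\ \ge\ \lim_{T\to\infty}\epsilon^1_{av}\ \ge\ \frac{c}{\ln^2n}\,\min\Big\{1,\frac{\sqrt{\ln(1/\gamma)}}{n^{1/4}}\Big\}.$$

In this range, the worst case of both quantities is therefore $\min\{1,n^{-1/4}\sqrt{\ln(1/\gamma)}\}$ up to powers of $\ln n$. We have not optimized the exponent $20$.

For comparison, we record what elementary arguments give.

**Proposition 4.3.** *If $\mathcal D$ is $\gamma$-separable, then $\theta_n(\mathcal D)\le\pi/(\gamma n)$ and $\sum_{n\ge1}\theta_n(\mathcal D)^2\le8\ln(1/\gamma)$.*

For a fixed distribution, $\theta_n=O(\sqrt{\ln(1/\gamma)/n})$ at most sample sizes, so Theorems 4.1 and 4.2 determine the height of the exceptional peaks. Summability alone cannot exclude a peak of constant height. The same telescoping argument applies to the minimum-norm solution $w^=(S)$ of the equations $\langle w,z_i\rangle=1$, which does have such a peak.

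**Proposition 4.4.** *Let $d=n+1\ge3$ and let $\mathcal D$ be uniform on the unit sphere. With probability at least $1/4-d^{-1/2}$, we have $\angle(w^=(S),w^=(S+z))\ge\pi/4$ and $\|w^=(S+z)\|\le d^3$.*

## 5. Non-convex case

Consider a linear network $f(x)=W_L\cdots W_1x$ with scalar output. As in Lemire Paquin et al. (2023), $l^\alpha(f,z)$ is the loss after every layer has been rescaled to Frobenius norm $\alpha$. The normalized margin of $f$ is $\min_i y_if(x_i)/\prod_j\|W_j\|$. Its maximizers are the natural models for fully trained networks (Gunasekar et al., 2018; Ji and Telgarsky, 2019).

**Corollary 5.1.** *Let $\mathcal D$ be $\gamma$-separable. Every algorithm that returns a fully connected linear network of maximal normalized margin satisfies*
$$\epsilon^\alpha_{av}\le C\alpha^Ln^{-1/4}\sqrt{\ln n\,\ln(2/\gamma)}.$$

Homogeneity alone is not enough for this rate.

**Theorem 5.2.** *Let $L=2$ and constrain $W_1$ to be diagonal. For all large $n$, there is a distribution whose support is separated by such a network with normalized margin at least $n^{-10}$, and on which every algorithm that maximizes the normalized margin has $\epsilon^1_{av}\ge c/\ln^2n$.*

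## 6. Conclusion

At sufficiently small polynomial margins, one example turns a fully trained linear classifier by an expected angle of order $n^{-1/4}$ in the worst case, up to logarithms. Our results concern the sensitivity of the limiting classifier. They do not improve existing bounds on its test error, and they do not cover early stopping. The exact logarithmic factors, the multi-class case and ReLU networks remain open.

## Appendix A. Proofs for the convex case

**Proof of Lemma 3.2.** We compare the growth of $\|w_t\|$ with that of $\langle w_t,\hat w(S)\rangle$, as Ji et al. (2020) do for gradient descent. Put
$$\gamma=\gamma(S),\quad g_i(w)=\frac1{1+e^{\langle w,z_i\rangle}},\quad g=\frac1n\sum_ig_i,\quad\Gamma_t=\sum_{s<t}\lambda_sg(w_s).$$
The steps $d_t=w_{t+1}-w_t$ are bounded, and the conditional mean of $\|d_t\|$ is at most $\lambda_tg(w_t)$. On the event $\Gamma_\infty<\infty$ the iterates therefore converge almost surely, so $\inf_tg(w_t)>0$, which contradicts $\sum_t\lambda_t=\infty$. Hence $\Gamma_t\to\infty$.

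By the strong law, a martingale with predictable variation $O(\Gamma_t)$ is $o(\Gamma_t)$. This gives $\sum_{s<t}\|d_s\|^2=O(\Gamma_t)$ and $\langle w_t,\hat w(S)\rangle\ge(\gamma-o(1))\Gamma_t$. In particular, $\|w_t\|\to\infty$.

For any $w\ne0$, some example has $\langle\hat w,z_i\rangle\le\gamma$, so $ng(w)\ge\frac12e^{-\gamma\|w\|}$. Examples with $\langle\hat w,z_i\rangle>\gamma+\eta$ have $g_i(w)\le e^{-(\gamma+\eta)\|w\|}$. It follows that
$$\frac1n\sum_ig_i(w)\langle\hat w,z_i\rangle\le(\gamma+o(1))\,g(w)\quad\text{as }\|w\|\to\infty.$$
Summing $\|w_{t+1}\|-\|w_t\|\le\langle\hat w_t,d_t\rangle+\|d_t\|^2/(2\|w_t\|)$ over large $t$ gives $\|w_t\|\le(\gamma+o(1))\Gamma_t$. Thus $\langle\hat w_t,\hat w(S)\rangle\to1$. ∎

**Lemma A.1.** *Let $S+z$ be separable and let $\theta=\angle(w(S),w(S+z))$. Then $\theta\le\pi/2$ and*
$$\theta^2\le2\ln\|w(S+z)\|-2\ln\|w(S)\|.\tag{A.1}$$
*If the component $z^\perp$ of $z$ orthogonal to the span of $S$ is nonzero, then $\theta\le\max\{\rho(z),0\}$, where*
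$$\rho(z)=\frac{1-\langle w(S),z\rangle}{\|w(S)\|\,\|z^\perp\|}.$$

**Proof.** The vector $w=w(S)$ is the projection of the origin onto a convex set containing $w(S+z)$. Thus $\langle w,w(S+z)\rangle\ge\|w\|^2$, that is, $\cos\theta\ge\|w\|/\|w(S+z)\|$. Now (A.1) follows from $\theta^2\le-2\ln\cos\theta$.

If $\rho\le0$, then $w(S+z)=w$. Otherwise, $w+(1-\langle w,z\rangle)z^\perp/\|z^\perp\|^2$ is feasible for $S+z$. Since $w$ lies in the span of $S$, this vector has norm $\|w\|\sqrt{1+\rho^2}$. Hence $\tan\theta\le\rho$. ∎

In the next two lemmas, $n$ is large, $\gamma\le1/2$, and $\mathcal D$ has a density in dimension $d\ge2n+1$. Samples of size at most $2n+1$ are then almost surely linearly independent, and so separable.

Call a tuple $P$ a *basis* if $w^=(P)$ is a combination of its elements with strictly positive coefficients. In that case $w(P)=w^=(P)$. Let $H(P)=\{z:\langle w(P),z\rangle>1\}$. By the KKT conditions, a sample almost surely contains exactly one basis $P$ such that all its other elements lie in $H(P)$. This basis is the set of support vectors. Hence, for $1\le N\le2n$ and any symmetric function $\Psi\ge0$,
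$$\mathbb E\,\Psi(S_N)=\sum_{k=1}^N\binom Nk\,\mathbb E\big[\mathbf 1\{P\text{ is a basis},\ Q\subset H(P)\}\,\Psi(P+Q)\big],\tag{A.2}$$
where $S_N\sim\mathcal D^N$, and $P\sim\mathcal D^k$ and $Q\sim\mathcal D^{N-k}$ are independent.

For the sample $S$ of size $n$, let $k$ be the number of support vectors, $m=n-k$, and $\mu=\mathcal D\{z:\langle w(S),z\rangle>1\}$. Almost surely, $\mu>0$ whenever $m>0$. For $-m\le j\le n$, define
$$R_j=\mu^j\binom{n+j}k\Big/\binom nk,\qquad\Lambda=\sum_{j=0}^nR_j,$$
and set $R_j=0$ for $j<-m$. Finally, for a sample $U$, put
$$V(U)=2\ln\min\{\|w(U)\|,1/\gamma\},\qquad I(U,z)=V(U+z)-V(U).$$
The function $V$ takes values in $[0,2\ln(1/\gamma)]$ and does not decrease when examples are added.

**Lemma A.2.** *(i) $\mathbb E[\Lambda\,I(S,z)]\le2\ln(1/\gamma)$.*

*(ii) With probability at least $1-2/n$, we have $\mu\le e^2(m+\lceil\ln n\rceil)/n$ and, if $m\ge100\ln n$, also $\Lambda\ge\frac1{20}\sqrt{m/\ln n}$.*

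**Proof.** (i) Fix $0\le j\le n$ and apply (A.2) to $I(\cdot,z)$ with $N=n+j$. Keep only the terms $k\le n$, and split $Q=Q_1+Q_2$ with $|Q_2|=j$. When $Q\subset H(P)$,
$$V(P+Q)=V(P+Q_1),\qquad V(P+Q+z)\ge V(P+Q_1+z).$$
So $I(P+Q,z)\ge I(P+Q_1,z)$. Integrating out $Q_2$ produces the factor $\mathcal D(H(P))^j$. Comparison with (A.2) for $N=n$ gives
$$\mathbb E[R_j\,I(S,z)]\le\mathbb E\,I(S_{n+j},z)=\mathbb E\,V(S_{n+j+1})-\mathbb E\,V(S_{n+j}).$$
Summing over $j$ proves (i).

(ii) Comparing the sizes $n$ and $n+j$ in (A.2), with $\Psi=1$, gives $\mathbb ER_j\le1$ for $-n<j\le n$. With probability at least $1-2/n$, all these $R_j$ are therefore at most $n^2$. We work on this event and use
$$R_j=\prod_{i=1}^j\frac{(n+i)\mu}{m+i}\quad(0\le j\le n),\qquad R_{-j}=\prod_{i=0}^{j-1}\frac{m-i}{(n-i)\mu}\quad(0\le j\le m).$$
For $j=\lceil\ln n\rceil$ we get $(n\mu/(m+j))^j\le n^2$, which is the first claim.

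Now let $m\ge100\ln n$ and $j=\lceil\sqrt{m\ln n}\,\rceil$. From $R_{-j}\le n^2$,
$$n\mu\ge(m-j)e^{-2\ln n/j}\ge m-j-\frac{2m\ln n}j\ge m-4\sqrt{m\ln n}.$$
Hence $(n+i)\mu/(m+i)\ge1-5\sqrt{\ln n/m}$ for $i\le\sqrt{m\ln n}$. It follows that $R_j\ge1/2$ for every integer $0\le j\le\frac1{10}\sqrt{m/\ln n}$, which gives the second claim. ∎

The next lemma uses the upper bound theorem (McMullen, 1970) in the following form: a simplicial $n$-polytope with at most $n+s$ vertices has at most $2\binom{\lfloor n/2\rfloor+s}{s}$ facets.

**Lemma A.3.** *Let $p=\mathcal D\{z:\rho(z)\ge n^{-1/4}\}$ and $h=4(\sqrt n+m\ln n)$. With probability at least $1-1/n$ over $S$,*
$$p\le\tfrac32\mu+9\sqrt{h/n}.$$

**Proof.** Write $w=w(S)$. Let $G$ be an independent $n\times d$ matrix with standard Gaussian entries. Almost surely there is a unique $a\in\mathbb R^n$ such that
$$\langle a,Gz_i\rangle=\langle w,z_i\rangle\qquad(1\le i\le n).$$
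Let $q=\mathcal D\{z:\langle a,Gz\rangle<1\}$. We bound the moments of $q$ from both sides. Throughout, $1\le j\le n$.

*Lower bound.* Fix $S$. Let $O$ be a $d\times n$ matrix whose columns form an orthonormal basis of the span of $S$, with first column $\hat w$. Then $GO$ is a square standard Gaussian matrix. The vector $a$ is orthogonal to its last $n-1$ columns and has inner product $\|w\|$ with the first. So $\|a\|=\|w\|/Z$, where $Z$ is the distance from the first column to the span of the others. The law of $Z$ is that of $|N(0,1)|$.

For a fixed $z$,
$$\langle a,Gz\rangle=\langle w,z\rangle+\langle a,Gz^\perp\rangle,$$
and $Gz^\perp$ is independent of $GO$. Given $GO$, the probability that $\langle a,Gz\rangle<1$ is therefore $\Phi(Z\rho(z))$, where $\Phi$ is the standard normal distribution function. We have $\mathcal D\{\rho\ge0\}=1-\mu$ and $\Phi(1)\ge\frac12+\frac13$. Thus, on the event $Z\ge n^{1/4}$,
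$$\mathbb E[2q\mid S,GO]\ge X:=1-\mu+\tfrac23p.$$
This event has probability at least $e^{-3\sqrt n}$, so Jensen's inequality gives
$$\mathbb E[(2q)^j\mid S]\ge e^{-3\sqrt n}X^j.\tag{A.3}$$

*Upper bound.* For each fixed $b\in\{0,\dots,n-1\}$, we claim that
$$\mathbb E\big[(2q)^j\,\mathbf 1\{m=b\}\big]\le2(2n^2)^b\,e^{j^2/n}.\tag{A.4}$$
This is trivial for $j\le b$, so let $s=j-b\ge1$.

Draw $j$ fresh examples. Then $\mathbb E[q^j\mathbf 1\{m=b\}]$ is the probability that $m=b$ and that all the fresh examples satisfy $\langle a,Gz\rangle<1$. The $n-b$ support vectors satisfy $\langle a,Gz_i\rangle=1$. On this event, their images thus form the vertex set of a face of the convex hull of those images and the $j$ fresh ones.

Take a union bound over the $\binom nb$ possible index sets of support vectors. For a fixed index set, and given $G$, the $n+s$ images in question are i.i.d. with a density in $\mathbb R^n$. Their hull is almost surely a simplicial $n$-polytope. Every face with $n-b$ vertices lies in a facet, and every facet contains $\binom nb$ such faces. By exchangeability and the upper bound theorem,
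$$\mathbb E\big[q^j\mathbf 1\{m=b\}\big]\le\frac{2\binom nb^2\binom{\lfloor n/2\rfloor+s}s}{\binom{n+s}j}=2\binom nb\binom jb\prod_{i=1}^s\frac{\lfloor n/2\rfloor+i}{n+i}.$$
The equality uses $\binom{n+s}j\binom jb=\binom{n+s}s\binom nb$. The $i$th factor of the product is at most $\frac12e^{i/n}$. The right-hand side is therefore at most $2n^{2b}2^{b-j}e^{j^2/n}$, which proves (A.4).

*Conclusion.* Combine (A.3) and (A.4), apply Markov's inequality with failure probability $n^{-3}$, and take a union bound over the $n^2$ pairs $(b,j)$. For large $n$ we have $3\sqrt n+m\ln(2n^2)+\ln(2n^3)\le h$. So, with probability at least $1-1/n$,
$$X^j\le e^{j^2/n+h}\quad\text{for all }1\le j\le n.$$
If $h>n$, the lemma is trivial. Otherwise, $j=\lceil\sqrt{nh}\,\rceil$ gives $X\le\exp(3\sqrt{h/n})$. Since $X\le2$, and $x-1\le2\ln x$ on $[1,2]$, we obtain $\frac23p-\mu\le6\sqrt{h/n}$. ∎

**Proof of Theorem 4.1.** By increasing $C$, we may assume that $n$ is large. First work in the setting of the last two lemmas. Let $Y$ be the random variable inside the expectation in (2). By Lemma A.1,
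$$Y\le\pi/2,\qquad Y^2\le I(S,z),\qquad Y\le\max\{\rho(z),0\}.$$
Let $\mathcal G$ be the event that the conclusions of Lemmas A.2(ii) and A.3 hold. It has probability at least $1-3/n$. Using $\mu\le\sqrt\mu$, we have on $\mathcal G$
$$p\le C\sqrt{(\sqrt n+m\ln n)/n}.$$
Let $\mathcal E=\mathcal G\cap\{m\ln n>\sqrt n\}$. On $\mathcal G\setminus\mathcal E$ we have $p\le Cn^{-1/4}$. Consequently,
$$\mathbb EY\le Cn^{-1/4}+\mathbb E\big[Y\,\mathbf 1_{\mathcal E}\,\mathbf 1\{\rho(z)\ge n^{-1/4}\}\big].$$
On $\mathcal E$ we have $m\ge100\ln n$, so
$$\frac p\Lambda\le C\,\frac{\sqrt{m\ln n/n}}{\sqrt{m/\ln n}}=\frac{C\ln n}{\sqrt n}.$$
By the Cauchy–Schwarz inequality and Lemma A.2(i), the remaining expectation is at most
$$\sqrt{\mathbb E[\Lambda Y^2]}\ \sqrt{\mathbb E[\mathbf 1_{\mathcal E}\,p/\Lambda]}\le Cn^{-1/4}\sqrt{\ln n\,\ln(1/\gamma)}.$$

For a general distribution, embed the data in dimension at least $2n+1$. Replace each example $z$ by $(1-\eta)z+\eta\xi$, where $\xi$ is independent and uniform in the unit ball. The map $w(\cdot)$ is continuous at every separable sample: after a small perturbation, either minimizer becomes feasible for the other problem when multiplied by $1+o(1)$, and minimizers are unique. Apply the bound just proved with $\gamma/2$, let $\eta\to0$, and use Fatou's lemma. This gives (2). In a separable Hilbert space, the same limit argument applies to the projections onto the first $d$ coordinates.

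Finally, $S+z$ and $S^{(i)}+z_i$ contain the same examples. The triangle inequality gives
$$\theta_n(\mathcal D)\le2\,\mathbb E\,\angle(w(S),w(S+z)),\tag{A.5}$$
which proves the last assertion. ∎

**Proof of Theorem 4.2.** We make the classifier alternate between two directions according to the parity of the number of distinct "tags" in the sample.

*Construction.* Let $D=\lfloor c_0n/\ln^2n\rfloor$ for a small constant $c_0>0$. Put
$$M=n^4,\qquad\bar N=D\big(1-(1-1/n)^{n-1}\big),\qquad\phi=\min\Big\{\frac\pi6,\frac{\sqrt{\ln(1/\gamma)}}{5n^{1/4}}\Big\}.$$
Let $K=\{k_0,\dots,k_1\}$ consist of the integers within $\sqrt D+1$ of $\bar N$. For $k\in K$, set
$$u_k=(\cos\phi,(-1)^k\sin\phi),\qquad r_k=(\cos2\phi)^{k_0-k}.$$

Take a sorting network with $D$ inputs and $O(D\ln D)$ comparators (Ajtai et al., 1983). Each comparator creates two new wires. Call the final wires $o_1,\dots,o_D$, from largest to smallest. The weight vector is $w=(\omega,s,v)$, where $\omega\in\mathbb R^2$, $s\in\mathbb R$, and $v$ has one coordinate per wire.

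We specify an example by its constraint $\langle w,z\rangle\ge1$. The *structural* examples are:

- (a) $s/M\ge1$.
- (b) For each comparator with inputs $e,f$, larger output $e'$ and smaller output $f'$,
$$v_{e'}-v_e\ge1,\qquad v_{e'}-v_f\ge1,\qquad v_{e'}+v_{f'}-v_e-v_f\ge1.$$
- (c) For each $k\in K$,
$$\frac{\langle\omega,u_k\rangle}{Mr_k}-\sum_{i\le k}v_{o_i}+(k-1)s\ge1.$$

There is also one *tag* $v_e-s\ge1$ for each input wire $e$, and one *probe* $n(4\omega_1+3\omega_2)/5\ge1$. All these examples have norm at most $n$. At the end we divide them by $n$, which does not change the direction of any solution.

Give each structural example probability $2\ln n/n$, give each tag probability $1/n$, and give the probe the remaining mass. For $c_0$ small enough, the probe has mass at least $1/2$.

*The solution.* Consider a sample $U$ that contains all the structural examples and exactly $N\in K$ distinct tags. Feed the indicator vector of these tags to the network, and let $\xi_e\in\{0,1\}$ be the resulting value on wire $e$.

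Let $w$ be feasible, and process the comparators in order. By (b), the sum of $v_e$ over the current wires with $\xi_e=1$ never decreases. Hence $\sum_{i\le N}v_{o_i}\ge Ns$. Constraints (a) and (c) then imply
$$\langle\omega,u_N\rangle\ge M^2r_N.\tag{A.6}$$

Conversely, set $s=M$ and $v_e=M\xi_e+\iota_e$, where $\iota_e=1$ on input wires and $\iota_e=i+1$ on the outputs of the $i$th comparator. Then $\iota_e\le n$ and $\|(s,v)\|_1\le2Mn$. Constraints (a), (b) and the tags in $U$ are satisfied. Constraint (c) holds as soon as
$$\frac{\langle\omega,u_k\rangle}{Mr_k}\ge n^2+M\min\{1,N+1-k\}.\tag{A.7}$$
Choose $\omega=M^2r_N(1+n^{-2})u_N$. The left side of (A.7) becomes $M+n^2$ times the ratio $r_N\langle u_N,u_k\rangle/r_k$. This ratio is at least $1$ for $k\le N$, at least $1/4$ for $k=N+1$, and positive for all $k$. So (A.7) holds. The probe is also satisfied, because $4\cos\phi-3\sin\phi\ge1$.

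This feasible point shows that $\|w(U)\|\le M^2r_N(1+2n^{-2})$. Together with (A.6),
$$\|\hat w(U)-(u_N,0,0)\|\le2/n.\tag{A.8}$$

*The margin.* When all tags are present, the same choice of $(s,v)$ together with $\omega=M^2r_{k_1}(1+n^{-2})u_{k_1}$ satisfies every constraint. After rescaling, the support of $\mathcal D$ thus has margin at least $1/(2n^9r_{k_1})$. Since $-\ln\cos2\phi\le4\phi^2$ and $k_1-k_0\le3\sqrt n$, we have $r_{k_1}\le\gamma^{-1/2}$. Also $2n^9\le\gamma^{-1/2}$. Hence $\mathcal D$ is $\gamma$-separable.

*The instability.* The $n-1$ examples common to $S$ and $S^{(i)}$ include all the structural examples with probability $1-o(1)$. Their number $N$ of distinct tags has mean $\bar N$. Its variance is at most $D/4$, because the indicators of the tags are negatively correlated. With probability at least $1/2$, all the structural examples are therefore present and $|N-\bar N|\le\sqrt D$.

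Given this event, $z_i$ is a new tag with probability at least $D/(4n)$. Independently, $z$ is the probe with probability at least $1/2$. When both happen, $S$ has $N+1$ distinct tags and $S^{(i)}$ has $N$. By (A.8),
$$\big|\langle\hat w(S)-\hat w(S^{(i)}),z\rangle\big|\ge\tfrac65\sin\phi-4/n\ge\phi.$$
The slope of the logistic loss has absolute value at least $1/4$ on $[-1,1]$. By (1),
$$\theta_n(\mathcal D)\ge\lim_{T\to\infty}\epsilon^1_{av}\ge\frac{D\phi}{64n}.\qquad∎$$

**Proof of Proposition 4.3.** For a sample of size $n+1$, the KKT conditions give $w=\sum_ja_jz_j$, with $a_j\ge0$ supported on the active constraints and $\sum_ja_j=\|w\|^2$. Let $w'$ be the solution without $z_i$. Since $\langle w',w-w'\rangle\ge0$,
$$\|w-w'\|^2\le\langle w,w-w'\rangle\le a_i\langle z_i,w-w'\rangle.$$
Thus $\sin\angle(w,w')\le a_i/\|w\|$, and these sines sum to at most $1/\gamma$. Symmetry and (A.5) give the first claim. For the second, square (A.5), apply Jensen's inequality and (A.1), and sum over $n$. ∎

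**Proof of Proposition 4.4.** Write $w=w^=(S)$ and let $\nu$ be a unit normal to the span of $S$. Then
$$w^=(S+z)=w+\frac{1-\langle w,z\rangle}{\langle\nu,z\rangle}\,\nu.$$
By rotational symmetry, $|\langle\nu,z\rangle|\le-\langle\hat w,z\rangle$ with probability $1/4$. On this event the angle is at least $\pi/4$.

Let $\delta_i$ be the distance from the $i$th example of $S+z$ to the span of the others. The interpolator is the sum of the dual basis vectors, so its norm is at most $\sum_i1/\delta_i$. Since $\mathbb P(\delta_i\le t)\le t\sqrt d$, all the $\delta_i$ exceed $d^{-2}$ with probability at least $1-d^{-1/2}$. ∎

## Appendix B. Proofs for the non-convex case

**Proof of Corollary 5.1.** The product of the normalized layers has Euclidean norm at most $1$, and every unit vector is obtained from rank-one layers. For any maximizer of the normalized margin, this product is therefore $\hat w(S)$. Hence $l^\alpha(f,z)=l(\alpha^L\hat w(S),z)$, and Theorem 4.1 applies. ∎

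**Proof of Theorem 5.2.** By the Cauchy–Schwarz inequality, the product of the normalized layers has $\ell_1$ norm at most $1$, and every vector of $\ell_1$ norm $1$ is obtained. So any maximizer has normalized predictor $w/\|w\|_1$, where $w$ minimizes $\|w\|_1$ subject to $\langle w,z_i\rangle\ge1$.

Use the construction of Theorem 4.2 with the following changes. Let $\eta=n^{-1/2}$ and $r_k=(1-\eta)^{k_0-k}$, so that $r_k\le2$ for large $n$. Let $u_k=(1,1-\eta)$ for even $k$ and $u_k=(1-\eta,1)$ for odd $k$. Let $e_k\in\mathbb R^2$ be the coordinate vector with $\langle e_k,u_k\rangle=1$.

The proof of (A.6) is unchanged. The choice $\omega=M^2r_N(1+n^{-2})e_N$ satisfies the probe and (A.7), since $r_N\langle e_N,u_k\rangle/r_k$ obeys the same three bounds as before. Every minimizer therefore has
$$\|w\|_1\le M^2r_N(1+2n^{-2}).$$
As before, the rescaled support has normalized margin at least $1/(4n^9)\ge n^{-10}$.

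Let $w'$ be $w$ with its $e_N$ coordinate set to zero. Then
$$M^2r_N\le\langle\omega,u_N\rangle\le\|w\|_1-\eta\|w'\|_1,$$
so $\|w'\|_1\le2n^{-3/2}M^2r_N$. By (A.6), the remaining coordinate is positive. Hence $w/\|w\|_1$ is within $O(n^{-3/2})$ of $(e_N,0,0)$.

On the event of probability at least $D/(16n)$ used for Theorem 4.2, the normalized predictions of the two networks at the probe $z$ differ by $1/5-o(1)$. Their normalized losses then differ by at least a constant, which gives $\epsilon^1_{av}\ge c/\ln^2n$. ∎
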